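# Choosing Subsets with Maximum Weighted Average in Few Passes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eppstein and Hirschberg showed that the best weighted average obtainable by dropping $k$ of $n$ scores can be found in linear time, as a median can. We show that the resemblance ends when memory is limited. Suppose that the scores are polynomially bounded integers, streamed in worst-case order, that $k$ is part of the input, and that the exact optimum is required. For every fixed $p\ge2$ and a sufficiently large polynomial bound on the integers, a randomized $p$-pass algorithm needs $\Omega(n^{1/\lfloor 2p/3\rfloor})$ bits, whereas $\tilde O(n^{1/p})$ suffice for the median. In particular, two passes need linear space. We also give a randomized $p$-pass algorithm using $\tilde O(n^{2/p})$ bits, so the lower bound is tight up to logarithmic factors for $p=2$ and $p=4$.

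# 1 Introduction

An instructor who lets students discard $k$ of their $n$ scores has an optimization problem to solve. Score $i$ has a value $v_i$ and a positive weight $w_i$, and the grade to be awarded is

$$A^*=\max_{|T|=m}\frac{\sum_{i\in T}v_i}{\sum_{i\in T}w_i},\qquad m=n-k.$$

Eppstein and Hirschberg [4] recast this as *parametric selection*, that is, selection among numbers that decrease linearly with time. They solved it in $O(n)$ time by adapting quickselect. Kane and Kane [8] later discussed a simple iterative method.

Linear time cannot be improved. However, ordinary selection can also be done in little space: for fixed $p$, Munro and Paterson [9] select in $p$ passes over the input with $\tilde O(n^{1/p})$ bits, where $\tilde O$ hides powers of $\log n$. Can this algorithm be made parametric as well?

We use the following model. The algorithm knows $n$ and $k$, and reads the scores $p$ times in the same adversarial order. Values and weights are integers of absolute value at most $n^c$, and weights are positive. The algorithm must output $A^*$ exactly, with probability at least $2/3$. Both $p$ and $c$ are constants, and hidden constants may depend on them.

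We know of no earlier study of this problem in the streaming model. The bound it inherits from selection, by taking all weights equal, is the $\Omega(n^{1/p})$ of Guha and McGregor [5]. For linear programming in the plane, Chan and Chen [2] proved an $\Omega(n^{1/p})$ bound for a restricted class of algorithms, and Assadi, Karpov and Zhang [1] proved $\Omega(n^{1/(2p)})$ for all algorithms. Guha and McGregor [6] proved $\Omega(n^{1/p})$ for another optimization problem of fixed dimension. None of these exponents exceeds that of selection. There are also streaming algorithms for generalized linear programs [1], but their number of passes grows with the dimension, which in the formulation of [4] is $k$.

First, we show that parametric selection is polynomially harder than selection for every fixed $p\ge2$. For a suitable $c=c(p)$ it needs $\Omega(n^{1/\lfloor2p/3\rfloor})$ bits, even when all weights but one are 1, 3 or 5. Thus two passes, which bring the median down to $\tilde O(\sqrt n)$ bits, still need $\Omega(n)$ bits here. As in [5], we reduce from pointer chasing. The new feature is that the lines encoding one pointer are reused for many values of the earlier pointers, so that three levels of pointers with $s$ choices each multiply the input size by only $s^2$.

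Second, we give a randomized algorithm using $\tilde O(n^{2/p})$ bits, for every $k$ and every constant $c$. The exponents are as follows.

| Passes | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Selection | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 |
| Our lower bound | **1** | 1/2 | **1/2** | 1/3 | 1/4 | 1/4 |
| Our upper bound | **1** | 2/3 | **1/2** | 2/5 | 1/3 | 2/7 |

We do not determine the exponent for $p=3$ or for $p\ge5$.

# 2 Lines and levels

Following [4], we draw the score $\langle v_i,w_i\rangle$ as the line $y=f_i(t)=v_i-w_it$. Let $f_{(1)}(t)\ge f_{(2)}(t)\ge\cdots$ be the sorted heights at time $t$, and put

$$F(t)=\sum_{j\le m}f_{(j)}(t).$$

This function is continuous and strictly decreasing. A set has average at least $t$ exactly when its heights at time $t$ have a nonnegative sum. This gives the following lemma.

**Lemma 1** ([4]). *$A^*$ is the unique root of $F$.*

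The *level* is the graph of $\theta(t)=f_{(m)}(t)$, which is also continuous and strictly decreasing. We write $t^*=A^*$, $\theta^*=\theta(t^*)$ and $z^*=(t^*,\theta^*)$. The point $z^*$ is fixed by two conditions, one on the number of lines above it and one on the sum of their heights. Selection has only the first.

# 3 Pointer chasing

A *digit* is a member of $\{0,\dots,s-1\}$. Player 0 holds a digit $x_1$. For $1\le j<p$, player $j$ holds a function $g_j$ from digits to digits. Player $p$ holds a function $g_p$ from digits to bits. Put $x_{j+1}=g_j(x_j)$.

The players write messages of fixed lengths on a blackboard for $p$ rounds, in the order $p,p-1,\dots,0$ in each round. The final board should reveal the bit $x_{p+1}$. The following bound is standard [5, 10], and we include a proof of the version we need.

**Lemma 2.** *For fixed $p$, a randomized protocol that succeeds with probability $2/3$ writes $\Omega(s)$ bits.*

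**Proof:** Choose the inputs uniformly and independently, and fix the coins so that the success probability is still at least $2/3$. Have player $r-1$ append $x_r$ to its message in round $r$. This adds $O(\log s)$ bits in all; let $C$ be the new total.

Let $\Pi_r$ be the board just before player $r-1$ speaks in round $r$, and let $\Pi_{p+1}$ be the final board. Let $\epsilon_r$ be the expected total variation distance from uniform of the law of $x_r$ given $\Pi_r$. Then $\epsilon_1=0$.

Given the board, the players' inputs are independent. Player $r$ is silent between $\Pi_r$ and $\Pi_{r+1}$, so $g_r$ has the same law given either one. Moreover, $\Pi_{r+1}$ includes $x_r$. If $\delta(\Pi_r,i)\le1$ denotes the distance from uniform of $g_r(i)$ given $\Pi_r$, it follows that

$$\epsilon_{r+1}=\mathbf E\,\delta(\Pi_r,x_r)\le\epsilon_r+\frac1s\sum_i\mathbf E\,\delta(\Pi_r,i)\le\epsilon_r+\sqrt{C/s}.$$

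The last step uses Pinsker's inequality and $\sum_iI(g_r(i);\Pi_r)\le I(g_r;\Pi_r)\le C$. The success probability is therefore at most $1/2+p\sqrt{C/s}$, so $C\ge s/(36p^2)$. □

# 4 The lower bound

We first describe the idea for two passes. Player 2 draws $s$ pairs of parallel lines, and player 1 draws $s$ pairs in another direction. Player 0 picks pair $x_1$ of player 1. It adds $O(s)$ lines in a third direction, so that the number of lines overhead is correct at all $s$ places where that pair crosses a pair of player 2. Only the sum condition now decides among these places. Player 1 controls the sum through the separation of its pair, and so steers the solution to pair $g_1(x_1)$ of player 2, whose separation encodes the answer.

For general $p$, each pointer moves the solution a short distance in a prescribed direction. Lines parallel to that direction are unaffected, so they need not be copied for the different values of that pointer.

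## Targets and tracks

Let $E=\lfloor2p/3\rfloor$. This is the same for $p=3q+3$ as for $p=3q+4$, and an algorithm may ignore its last pass. So we may assume that $p=3q+2$ or $p=3q+4$, with $q\ge0$.

Let $e_0,\dots,e_p$ be the first terms of the sequence with period $1,1,3,5,5,3$. For each $r$, the terms with indices $3r,\dots,3r+3$ are $\alpha,\alpha,3,\beta$, where $\{\alpha,\beta\}=\{1,5\}$. The symbols $\alpha,\beta$ always refer to the $r$ under discussion, and near the end of the sequence to $r=q$. If $p=3q+4$, we change the last two terms to $e_{p-1}=3$ and $e_p=(\alpha+3)/2$.

Say that a weight $w$ *sees* digit $i$ if $w\ne e_i$. Let $d_w(j)$ count the digits $1,\dots,j$ that it sees. Before the changed ending, these counts are:

| $j$ | $3r$ | $3r+1$ | $3r+2$ | $3r+3$ |
|---|---|---|---|---|
| $d_\alpha(j)$ | $2r$ | $2r$ | $2r+1$ | $2r+2$ |
| $d_3(j)$ | $2r$ | $2r+1$ | $2r+1$ | $2r+2$ |
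| $d_\beta(j)$ | $2r$ | $2r+1$ | $2r+2$ | $2r+2$ |

In the changed ending, $d_\alpha(p-1)=d_3(p)=2q+2$.

Let $B\ge s$ be a large integer, chosen later, and put $\tau_j=16B^{p-j}$. A digit sequence $x=(x_1,\dots,x_p)$ has the *target*

$$z(x)=(t(x),y(x))=\sum_{j=1}^px_j\tau_j\,(1,-e_j).$$

The line of $\langle v,w\rangle$ passes at height $v-h_{p,w}(x)$ above the target, where

$$h_{j,w}(x)=\sum_{i=1}^j(w-e_i)x_i\tau_i.$$

For $w\in\{1,3,5\}$ we have

$$|h_{p,w}(x)-h_{j,w}(x)|\le4s\tau_{j+1},\tag{1}$$

and the left side is zero when $j=p$.

Call the possible values of $h_{j,w}$ *tracks*. For $B\ge5s$, the tracks correspond to the $s^{d_w(j)}$ settings of the digits up to $j$ that $w$ sees. They are at least $\tau_j$ apart, and the first digit at which two of them differ decides which is higher. The number of values of a seen digit $i$ that give a higher track than $x_i$ does is

$$\bar x_{i,w}=\begin{cases}s-1-x_i&\text{if }w>e_i,\\x_i&\text{if }w<e_i.\end{cases}$$

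## The scores

The *family* $(j,w)$ has one *cluster* of scores $\langle h+\delta,w\rangle$ for each track $h$ of $h_{j,w}$. We call $\delta$ an *offset*. The clusters of one family all have the same size, and the offsets in each cluster sum to zero.

Player $j$ supplies the following families.

- If $j\le p-2$, it supplies the two families $(j,w)$ with $w\in\{1,3,5\}\setminus\{e_j\}$.
- The last two players supply $(p-1,3)$ and $(p,\alpha)$ if $p=3q+2$. They supply $(p-1,\alpha)$ and $(p,3)$ if $p=3q+4$.

Every family has at most $s^E$ tracks. For $j\ge1$ we have $w\ne e_j$, so each track determines $x_j$. Player $j$ can therefore compute the corresponding $x_{j+1}$ and use it in building that track's cluster. Player 0 knows $x_1$ directly.

Each cluster contains a *tuning pair*, with offsets $\sigma$ and $-\sigma-D$, where $D$ is the sum of its other offsets. The integer $\sigma$ will be chosen so that

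$$\tau_j/16\le\sigma\le3\tau_j/16.\tag{2}$$

Player 0 also supplies an *anchor* $\langle v_0,\Lambda\rangle$, whose line passes at least $\Lambda$ above every target.

The remaining scores keep the number of lines above the target constant. We add them for $j=p,p-1,\dots,1$ in turn. For each weight $w$ that sees digit $j$, let $a_{j,w}$ be the total size of the families $(j',w)$ with $j'\ge j$, divided by $s^{d_w(j)}$. This is an integer, which we abbreviate to $a$. If it is nonzero, we add one of two devices to every cluster of the host family named in Figure 1.

- A *switch*, in a host $(j-1,w')$, consists of $a(s-1)$ scores. Of these, $a(s-1-\bar x_{j,w})$ have offset $5s\tau_j$ and the rest have offset $-5s\tau_j$.
- A *ladder*, in a host $(j-2,w')$, has $a$ scores at each of the offsets
$$(w'-e_{j-1})x_{j-1}\tau_{j-1}+(w'-e_j)(i-\tfrac12)\tau_j,\qquad1\le i\le s-1.$$

In both cases the host's player knows the digit that is used.

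| Digit $j$ | Weight $w$ | Device | Host |
|---|---|---|---|
| $3r+1<p$ | $3$ or $\beta$ | switch | $(j-1,3)$ |
| $3r+2$ | $\alpha$ | ladder | $(j-2,\beta)$ |
| $3r+2$ | $\beta$ | switch | $(j-1,3)$ |
| $3r+3$ | $\alpha$ or $3$ | switch | $(j-1,\alpha)$ |
| $p=3q+4$ | $3$ | ladder | $(p-2,\alpha)$ |

Figure 1. Placement of the devices. In the changed ending, only $w=\alpha$ occurs for $j=p-1$.

In every row of the figure, the host exists and has $s^{d_w(j)-1}$ tracks. In both ladder rows, $w$ and $w'$ lie on opposite sides of $e_j$.

**Lemma 3.** *The number $n_0$ of scores is $O(s^E)$, and is independent of $B$, $\Lambda$ and the players' inputs.*

**Proof:** The tuning pairs and the anchor account for $O(s^E)$ scores. The devices for $(j,w)$ add $a_{j,w}(s-1)s^{d_w(j)-1}$ scores, which is at most the number of scores of weight $w$ already present in families of players $j,\dots,p$. Thus each of the $p$ digits at most doubles the total. □

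From now on $x$ is the true sequence of pointers, and $T$ is the set of scores whose lines pass above $z(x)$.

**Lemma 4.** *Suppose that (2) holds and $B\ge1000n_0s$. Then every line is at vertical distance at least 1 from $z(x)$. The total weight $W(T)$ depends on the inputs only through $x$, and $m=|T|$ does not depend on them at all.*

**Proof:** Consider a family $(j,w)$. Its device offsets have absolute value at most $5s\tau_{j+1}$, so $|D|\le\tau_j/200$, and all offsets have absolute value at most $\tau_j/4$. By (1), clusters on tracks higher than $h_{j,w}(x)$ lie wholly above the target and those on lower tracks lie wholly below it, with clearance at least $\tau_j/2$.

Group the higher tracks by the first digit $i$ at which they differ from $x$. Summed over all families of weight $w$, the groups for digit $i$ contribute $a_{i,w}\bar x_{i,w}$ scores to $T$.

It remains to examine the clusters on the tracks of $x$ itself. By (1) and (2), exactly the upper member of each tuning pair is in $T$. The clearance is at least 1, including for $j=p$, where $D=0$. By (1) again, the members of a switch that lie in $T$ are those with positive offset, and the clearance is at least $s\tau_p$.

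A line of a ladder for digit $j$ has height

$$(w'-e_j)(i-\tfrac12-x_j)\tau_j-\sum_{l>j}(w'-e_l)x_l\tau_l$$

above the target. The first term exceeds the second in absolute value by at least $\tau_j/4$. Hence the ladder contributes $a\bar x_{j,w'}=a(s-1-\bar x_{j,w})$ scores.

Thus either device for $(j,w)$ contributes $a_{j,w}(s-1-\bar x_{j,w})$ scores, which cancels the variable term $a_{j,w}\bar x_{j,w}$. All the counts above depend only on $x$, and their sum is constant. □

## Steering the solution

We now arrange the sum condition. Put $\Phi=\sum_{i\in T}f_i(t(x))$.

**Lemma 5.** *The parameters can be chosen, and all lines and targets translated vertically by a fixed amount, so that all numbers are integers of size $s^{O(1)}$, the hypotheses of Lemma 4 hold, and*

$$\Phi=\rho(x)+g_p(x_p),\qquad|\Phi|<\Lambda/10.$$

*Here $\rho$ is a polynomial independent of the players' inputs.*

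**Proof:** $\Phi$ is $m\,y(x)$ plus the heights of the members of $T$ above the target. We list these heights. Since offsets sum to zero, a cluster on a higher track can be treated as if all its offsets were zero. The group of higher tracks for digit $i$ in family $(j,w)$ then contributes an integer multiple, at most $n_0$, of

$$|w-e_i|\tau_i\frac{\bar x(\bar x+1)}2+\bar x\,\frac{s-1}2\sum_{i<l\le j}(w-e_l)\tau_l-\bar x\sum_{l>i}(w-e_l)\tau_lx_l,$$

where $\bar x=\bar x_{i,w}$. A switch and a ladder for $(j,w)$ contribute, respectively,

$$a(s-1-\bar x_{j,w})\Bigl(5s\tau_j-\sum_{l\ge j}(w'-e_l)\tau_lx_l\Bigr)$$

and

$$a\Bigl(|w'-e_j|\tau_j\frac{\bar x_{j,w'}^2}2-\bar x_{j,w'}\sum_{l>j}(w'-e_l)\tau_lx_l\Bigr).$$

A tuning pair in family $(j,w)$ contributes $\sigma-\sum_{l>j}(w-e_l)\tau_lx_l$. The anchor contributes $v_0-\sum_l(\Lambda-e_l)\tau_lx_l$.

Consequently

$$\Phi=v_0+\sum\sigma-\Lambda\sum_l\tau_lx_l+P(x),$$

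where $\sum\sigma$ is over the clusters on the tracks of $x$, and $P$ is a fixed quadratic polynomial with integer coefficients. Every monomial of $P$ whose largest index is $l$ has a coefficient of absolute value at most $K\tau_l$, for a number $K=s^{O(1)}$ independent of $B$ and $\Lambda$.

We cancel the nonconstant monomials of $P(x)-\Lambda\sum_l\tau_lx_l$ as follows. For $l<p$, assign each monomial $x_l$, $x_l^2$ or $x_ix_l$ (with $i<l$) to a family of player $l-1$. In the last case choose a family that sees digit $i$. One exists because this player has families of two different weights. Also assign the linear monomial $x_p$ to the family of player $p-1$. A player can evaluate the terms assigned to a family on each of that family's tracks.

For players $j<p$, let $\sigma$ be $\tau_j/8$ minus the assigned terms. Player $p$ uses $\sigma=1+g_p(x_p)$. Then

$$\Phi=v_0+c_0+\rho(x)+g_p(x_p),$$

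where $c_0$ is a constant and $\rho$ consists of the terms $x_ix_p$, $i\le p$, of $P$. In particular $|\rho|\le16pKs^2$.

Choose an integer $\Lambda>10(16pKs^2+1)$, and then take $B=1000pn_0s^2(K+\Lambda)$. The terms assigned to a family of player $j$ total at most $(p+1)(K+\Lambda)s^2\tau_{j+1}\le\tau_j/16$ in absolute value, so (2) holds.

Finally, take $v_0=mY-c_0$, with $Y=s^{O(1)}$ large enough to put the anchor at least $\Lambda$ above every target. Lower all lines and targets by $Y$. This leaves $T$ unchanged and decreases $\Phi$ by $mY$. □

**Theorem 1.** *For every fixed $p\ge2$ there is a constant $c$ such that any randomized $p$-pass algorithm computing $A^*$ for all $k$, on integer scores bounded by $n^c$, uses $\Omega(n^{1/\lfloor2p/3\rfloor})$ bits. This holds even if all weights but one belong to $\{1,3,5\}$.*

**Proof:** Choose $s=\Theta(n^{1/E})$ with $n_0\le n$. Player 0 pads the construction to $n$ scores with lines of weight 1 far below all targets. Set $k=n-m$.

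Let $t'=t(x)+\Phi/W(T)$. Since $W(T)\ge\Lambda$, we have $|t'-t(x)|<1/10$. Between these two times the anchor moves by at most $\Lambda/10$, and every other line by at most $1/2$. By Lemma 4, $T$ still consists of the $m$ highest lines at time $t'$. Their heights there sum to zero, so $A^*=t'$ by Lemma 1.

Rounding $A^*$ to the nearest integer gives $t(x)$, and the base-$B$ expansion of $t(x)/16$ gives $x$. This determines $W(T)$ and $\rho(x)$, and hence

$$g_p(x_p)=(A^*-t(x))\,W(T)-\rho(x).$$

Stream the players' scores in the order $p,\dots,0$. The players can simulate a $p$-pass algorithm by writing its memory on the board at the end of each turn, with player 0 finally writing the decoded bit. An algorithm using $S$ bits thus gives a protocol using $O(S+1)$ bits. By Lemma 2, $S=\Omega(s)$. □

# 5 A randomized algorithm

Like the algorithms of [4], ours repeatedly finds lines known to be above $z^*$, which it combines, and lines known to be below $z^*$, which it discards. We use random sampling in the manner of Clarkson [3] and of Haussler and Welzl [7]. The difficulty is that the exact test of [4], evaluating $F(t)$, is itself a selection problem and takes several passes. We replace it by a one-sided test that takes one pass.

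First replace score $i$ by $\langle Mv_i+i^2,Mw_i+i\rangle$, for a sufficiently large $M=n^{O(1)}$. The determinant testing whether three lines are concurrent becomes a polynomial in $M$ with polynomially bounded integer coefficients. Its constant term is a nonzero Vandermonde determinant. So we may assume that no three lines are concurrent and no two are parallel. Every average changes by at most $n^{O(1)}/M$. The original optimum is a fraction with denominator at most $n^{c+1}$, so it can be recovered by rounding.

At an intermediate stage we have a set $L$ of *live* lines, the sum $f_0$ of the combined lines, and the number $m$ of live lines still to be chosen. Now $f_{(j)}$ and $\theta$ refer to $L$, and $F=f_0+\sum_{j\le m}f_{(j)}$. Combining lines strictly above $z^*$ and discarding lines strictly below it preserves $z^*$ and keeps $m\ge1$.

A *probe* at $(t,y)$ counts the live lines above the point and through it, and adds the values and weights of those above it. It determines the sign of $y-\theta(t)$. If $y>\theta(t)$, it also determines

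$$G(t,y)=f_0(t)+\sum_{j\le m}\max\{f_{(j)}(t),y\}.$$

Any list of probes can be run together in one pass.

**Lemma 6.** *Let $y>\theta(t)$. If $G(t,y)\le0$ then $t^*\le t$. If $G(t,y)>0$ then $\theta^*<y$.*

**Proof:** The first claim follows from $F(t)\le G(t,y)$. For the second, suppose that $\theta^*\ge y$. Then $t^*<t$, so $\max\{f_{(j)}(t),y\}\le f_{(j)}(t^*)$ for every $j\le m$. Hence $G(t,y)\le F(t^*)=0$. □

## Following the level

Let $R$ contain each live line independently with probability $q$. There are $n^{O(1)}$ subsets $X\subseteq L$ that can be defined by the positions of lines relative to at most four points. By Chernoff's bound there is an integer $\lambda=\Theta(\log n)$ such that, with probability at least $1-1/n$, all of them satisfy

$$|X\cap R|\le2q|X|+\lambda,\qquad q|X|\le2|X\cap R|+\lambda.\tag{3}$$

Assume that (3) holds, and put $\kappa=3\lambda+9$. Fix an integer $H=n^{O(1)}$ with $|t^*|<H$. The *guide lines* are the lines of $R$ together with $2\kappa$ horizontal lines, $\kappa$ of them above and $\kappa$ below all live lines throughout $[-H,H]$.

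We define times $-H=t_0<t_1<\dots<t_N=H$, and write $\theta_i=\theta(t_i)$ and $z_i=(t_i,\theta_i)$. Given $t_i<H$, order the guide lines as they are just after $t_i$. The $i$th *band* consists of the guide lines through $z_i$, the nearest $\kappa$ strictly above it, and the nearest $\kappa$ strictly below it.

Let $t_{i+1}$ be the next time at which a band line crosses any guide line, or $H$ if that is earlier. Let $\Delta_i$ be the closed trapezoid between the two outermost band lines over $[t_i,t_{i+1}]$.

**Lemma 7.** *Over $[t_i,t_{i+1}]$ the level stays strictly between the top and bottom of $\Delta_i$. The trapezoid is met by $O(q^{-1}\log n)$ live lines.*

**Proof:** Suppose that the level meets the top line $\ell$ at a point $z'$. Then $\ell$ is not horizontal, so all $\kappa$ upper band lines belong to $R$. Let $X$ consist of the live lines strictly below $z_i$ and on or above $z'$. Let $Y$ consist of those on or above $z_i$ and strictly below $z'$.

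Either $m$ or $m+1$ lines pass on or above any point of the level, so $|Y|\le|X|+1$. No guide line crosses $\ell$ during $(t_i,t_{i+1})$. A member of $X\cap R$ must therefore pass through $z'$, and $|X\cap R|\le1$. By (3), $|Y\cap R|\le3\lambda+6$. But all except two of the upper band lines belong to $Y$, and $\kappa-2>3\lambda+6$. This is a contradiction. The bottom is symmetric.

A guide line outside the band can meet $\Delta_i$ only at a corner. So $O(\kappa)$ lines of $R$ meet $\Delta_i$, and (3) gives the second claim. □

We choose the probes from $R$ alone. At the time $t$ of each crossing of guide lines in $(-H,H)$, take every guide line $\ell$ within $4\kappa$ positions of the crossing. Probe at $(t,\ell(t))$, and at $(t,\ell(t)+2^h)$ for all integers $h$ with $|h|\le C\log n$, where $C$ is a large constant. At time $-H$, do the same for every guide line. This makes $O((|R|+\log n)^2\log^2n)$ probes, each taking $O(\log n)$ bits.

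By Lemma 7, each new band lies within $3\kappa+O(1)$ positions of the crossing that ended its predecessor. The probe results therefore let us construct all the trapezoids in order.

**Lemma 8.** *Assuming (3), the probe results determine a connected region $\Omega$ that contains $z^*$ and is met by $O(q^{-1}\log^2n)$ live lines. It is a union of $O(\log n)$ trapezoids and rectangles.*

**Proof:** For $i<N$, let $b_i$ be the height of the bottom of $\Delta_i$ at time $t_i$. Let $u_i$ be the smaller of the height of its top at that time and the least number $b_i+2^h$ exceeding $\theta_i$. The difference $\theta_i-b_i$ is a positive rational with polynomially bounded numerator and denominator. So $(t_i,u_i)$ was probed, and

$$(b_i+u_i)/2\le\theta_i<u_i.\tag{4}$$

We have $G(t_0,u_0)\ge F(-H)>0$. Let $l<N$ be the largest index such that $G(t_i,u_i)>0$ for all $i\le l$, and put $\hat y=\min_{i\le l}u_i$. Lemma 6 gives $t^*\le t_{l+1}$ and $\theta^*<\hat y$.

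Let $I=\{i\le l:b_i<\hat y\}$. For $i\in I$, the point $(t_i,\hat y)$ lies in $\Delta_i$. Also $l\in I$, since $b_l<\theta_l\le\theta_i<u_i$ for every $i\le l$. Divide $I$ into $O(\log n)$ classes according to $\lfloor\log_2(\hat y-b_i)\rfloor$. If $i$ and $j$ are in the same class, (4) gives

$$\theta_j\ge\hat y-(\hat y-b_j)/2>b_i.\tag{5}$$

Let $J$ consist of the first index of each class. For $i\in J$ put $Q_i=[t_i,t_l]\times[b_i,\hat y]$. With $\Delta_{-1}$ empty, define

$$\Omega=\Delta_l\cup\bigcup_{i\in J}(\Delta_{i-1}\cup\Delta_i\cup Q_i).$$

This is connected: $\Delta_{i-1}$ and $\Delta_i$ share $z_i$, while $Q_i$ has its lower left corner in $\Delta_i$ and its upper right corner in $\Delta_l$.

If $t^*\ge t_l$, then $z^*\in\Delta_l$. Otherwise let $j$ be least with $t_j\ge t^*$, so that $1\le j\le l$. Since $b_j<\theta_j\le\theta^*<\hat y$, we have $j\in I$. Let $i$ be the first index of its class. If $i=j$, then $z^*\in\Delta_{i-1}$. If $i<j$, then $t_i<t^*<t_l$, and (5) shows that $z^*\in Q_i$.

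Finally, let $d=O(q^{-1}\log n)$ bound the number of live lines meeting any one trapezoid. The lower left corner of $Q_i$ shares a trapezoid with a point of the level, so at most $m+d$ lines pass on or above it. Similarly, at least $m-d$ lines pass strictly above the upper right corner. All lines decrease, so the latter lines are among the former, and only the difference can meet $Q_i$. Thus at most $2d$ lines meet $Q_i$, and $O(d\log n)$ meet $\Omega$. □

A line missing $\Omega$ lies on one side of the whole region, so we know its side of $z^*$ and can combine or discard it.

## Overlapping the passes

Sampling and probing in alternate passes would be wasteful. Instead we draw the next sample during the probing pass, before knowing which of its members will remain live. Figure 2 shows the method.

```
Stream(S, k, p):
    r ← n^(1/p);  q_j ← r^j / n for each j;  L_0 ← S
    pass 1: sample L_0 at rate q_1, giving R_1
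    for j ← 1 to p − 2 do
        pass j + 1:
            use Ω_1, ..., Ω_(j−1) to recognize the lines of L_(j−1)
                and to recompute f_0 and m
            run the probes chosen from R_j on L_(j−1)
            sample L_(j−1) at rate q_(j+1), using fresh coins
        construct Ω_j by Lemma 8
        let L_j denote the lines of L_(j−1) that meet Ω_j
        R_(j+1) ← the newly sampled lines that meet Ω_j
    pass p: store L_(p−2), and recompute f_0 and m
    return the root of F
```

Figure 2. The $p$-pass algorithm. Only the last set $L_j$ is ever stored.

**Theorem 2.** *For fixed $p\ge2$ and $c$, and for every $k$, the algorithm of Figure 2 computes $A^*$ on integer scores bounded by $n^c$ in $p$ passes and $O(n^{2/p}\log^7n)$ bits, with probability $1-O(1/n)$.*

**Proof:** The region $\Omega_j$ is independent of the coins used in pass $j+1$. Conditional on everything before that pass, $R_{j+1}$ is therefore a sample of $L_j$ in which each line appears independently with probability $q_{j+1}$. So with probability $1-O(1/n)$, Lemma 8 applies in every iteration, $z^*$ is preserved, and

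$$|L_j|=O(n\,r^{-j}\log^2n).$$

By Chernoff's bound, with similar probability each $R_j$ has $O(r\log^2n)$ lines, and each sample has $O(r^2\log^2n)$ lines before it is filtered. There are then $O(r^2\log^6n)$ probes in a pass. The last live set has $O(r^2\log^2n)$ lines, and that instance can be solved in memory. Every stored number takes $O(\log n)$ bits. We abort if the space bound is exceeded. □

Together the theorems determine the number of passes exactly over two ranges of memory, for any sufficiently large constant $c$. With $\tilde O(n^\gamma)$ bits, three passes are necessary and sufficient when $2/3\le\gamma<1$, and five are necessary and sufficient when $2/5\le\gamma<1/2$. In the same ranges the median takes two and three passes respectively.
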